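# TWO-SIDED BOUNDS AND ERROR ESTIMATES FOR THE REGULARIZED PERIMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amstutz approximated the perimeter by a functional $\mathrm{Per}_\varepsilon$ built from an elliptic equation of order $2m$. He bounded the error by $O(\varepsilon^{2/(N+2)})$ for a fixed bounded $\mathcal C^2$ domain in dimension $N\in\{2,3\}$. We prove, for all $N\ge2$, $m\ge1$, $\varepsilon>0$ and every set of finite measure, that $\mathrm{Per}_\varepsilon$ is at least the total variation of a mollification of the characteristic function. This holds with constant one, although the kernel of $\mathrm{Per}_\varepsilon$ changes sign. A companion upper bound holds for sets of finite perimeter. For bounded $\mathcal C^{1,1}$ domains the error is exactly of order $\varepsilon^2$, and its coefficient is computed. For perimeter-penalized problems in a box, with a semiconcave cost whose first variations are uniformly bounded and Lipschitz, the optimal value is approximated within $O(\varepsilon^2)$. No regularity of the optimal shapes is needed.

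**1. Introduction.** A perimeter penalty makes many topology optimization problems well-posed, but it is awkward to differentiate with respect to the creation of holes. Amstutz [3] therefore replaced it by the following functional. Let $N\ge2$ and $m\ge1$ be integers, let $\Omega\subset\mathbb R^N$ have finite measure, and let $u=\chi_\Omega$. For $\varepsilon>0$, let $u_\varepsilon\in H^m(\mathbb R^N)$ solve
$$\varepsilon^{2m}(-\Delta)^mu_\varepsilon+u_\varepsilon=u,\tag{1.1}$$
and set
$$E_\varepsilon(\Omega)=\|u-u_\varepsilon\|^2_{L^2(\mathbb R^N)},\qquad \mathrm{Per}_\varepsilon(\Omega)=\frac{E_\varepsilon(\Omega)}{\kappa_m\varepsilon},\qquad \kappa_m=\frac1\pi\int_0^\infty\frac{t^{4m-2}}{(1+t^{2m})^2}\,dt.$$
The main theorem of [3] states that, for $N\in\{2,3\}$ and a bounded open set of class $\mathcal C^2$,
$$\mathrm{Per}_\varepsilon(\Omega)=\mathrm{Per}(\Omega)+O(\varepsilon^{2/(N+2)}).\tag{1.2}$$
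Such an estimate concerns one fixed smooth set. In an optimization procedure the set depends on $\varepsilon$, and it might lower $\mathrm{Per}_\varepsilon$ by oscillating at the scale $\varepsilon$. What is needed is an inequality valid for all sets at once.

Related results are of three kinds.

- For a fixed set of finite perimeter, convergence without a rate follows from the work of Dávila [11] or Galerne [15], or from the Fourier asymptotics of Beretti and Gennaioli [7].
- For smooth boundaries, curvature corrections go back to Kirste and Porod [16]; see also the trace expansions of Roccaforte [19].
- For varying sets, $\Gamma$-convergence is well understood when the interaction kernel is nonnegative [1, 6, 14]. This is the case for the modified functional of Amstutz and Van Goethem [4]. Esedoḡlu and Jacobs [13] allow certain kernels with a negative part.

The $\Gamma$-convergence statements just mentioned are qualitative. The second order analysis of Chambolle, Novaga, and Pagliari [10] requires a nonnegative kernel and a strongly convex integrand, which excludes the perimeter. The kernel of $\mathrm{Per}_\varepsilon$ changes sign for every $m$.

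Our estimates involve a parameter $\eta>0$ and the probability densities
$$\rho(y)=\frac{e^{-\eta|y|}}{\int_{\mathbb R^N} e^{-\eta|z|}dz},\qquad\rho_\varepsilon(y)=\varepsilon^{-N}\rho(y/\varepsilon).$$
We put
$$v_\varepsilon=\rho_\varepsilon*u,\qquad V_\varepsilon(\Omega)=\int_{\mathbb R^N}|\nabla v_\varepsilon|\,dx.$$
The perimeter is that of De Giorgi, $\mathrm{Per}(\Omega)=|Du|(\mathbb R^N)\in[0,\infty]$; we refer to [2] for the standard facts about it. In particular $V_\varepsilon(\Omega)\le\mathrm{Per}(\Omega)$, and $V_\varepsilon(\Omega)\to\mathrm{Per}(\Omega)$ as $\varepsilon\to0$. The main result is the following.

THEOREM 1.1. *There exist $\eta>0$ and $C\ge1$, depending only on $N$ and $m$, such that for every $\varepsilon>0$ and every measurable $\Omega\subset\mathbb R^N$ of finite measure,*
$$V_\varepsilon(\Omega)\ \le\ \mathrm{Per}_\varepsilon(\Omega)\ \le\ V_\varepsilon(\Omega)+C\,[\mathrm{Per}(\Omega)-V_\varepsilon(\Omega)].\tag{1.3}$$

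The first inequality has no remainder, and its constant one is best possible. To our knowledge (1.3) is new, even for $m=1$ and $N=2$. For sets of finite perimeter it gives
$$|\mathrm{Per}_\varepsilon(\Omega)-\mathrm{Per}(\Omega)|\le C\,[\mathrm{Per}(\Omega)-V_\varepsilon(\Omega)].\tag{1.4}$$

The next theorem replaces (1.2) by the exact rate. We write $\sigma$ for the surface measure and $n$ for the outward normal. When $n$ is Lipschitz, $S$ is the shape operator, defined $\sigma$-a.e., $|S|$ is its Frobenius norm, and $H=\operatorname{tr}S$.

THEOREM 1.2. *Let $\Omega$ be a nonempty bounded open set of class $\mathcal C^{1,\gamma}$, $0<\gamma\le1$, and let $[n]_\gamma$ be the Hölder seminorm of $n$. Then, for all $\varepsilon>0$,*
$$|\mathrm{Per}_\varepsilon(\Omega)-\mathrm{Per}(\Omega)|\le C(N,m)\,[n]_\gamma^2\,\varepsilon^{2\gamma}\,\mathrm{Per}(\Omega).\tag{1.5}$$
*If $\gamma=1$, then, as $\varepsilon\to0$,*
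$$E_\varepsilon(\Omega)=\varepsilon\kappa_m\mathrm{Per}(\Omega)+\varepsilon^3\lambda_m\int_{\partial\Omega}(H^2+2|S|^2)\,d\sigma+o(\varepsilon^3),\tag{1.6}$$
*where*
$$\lambda_m=\frac1{8\pi}\int_0^\infty\frac{t^{4m-4}}{(1+t^{2m})^2}\,dt,\qquad\text{so that }\lambda_1=\frac1{32}.$$

The curvature integral is positive, because the normal of a compact hypersurface cannot be locally constant. Hence $\mathrm{Per}_\varepsilon-\mathrm{Per}$ is exactly of order $\varepsilon^2$ for every such $\mathcal C^{1,1}$ set. The integrand is, up to normalization, the classical one of [16], and we claim no novelty for its form.

Three ideas in the proof of Theorem 1.1 are borrowed. We compare the energy with a null Lagrangian, as Cabré [9] and Pagliari [18] do for nonnegative kernels. We compare long and short interactions through the triangle inequality, as in [13, 14]. We also use a coefficient inequality of Rogosinski [20], which here takes the place of the positivity of the kernel. The resulting one-dimensional lemma is related to the spectral concentration problem studied by Oganesyan [17].

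Section 2 contains the proof of Theorem 1.1, and section 3 that of Theorem 1.2. Section 4 treats Neumann conditions in a box, for sets that may touch the walls. Section 5 gives the $O(\varepsilon^2)$ estimate for optimal values in a box, under assumption (5.1) on the cost. Section 6 lists what remains open. Kernel estimates are collected in Appendix A.

**2. Two-sided bounds for the regularized functional.** By scaling it suffices to prove Theorem 1.1 for $\varepsilon=1$. In this section $c$ and $C$ denote positive constants depending only on $N$ and $m$. They are independent of the small parameter $\eta$, which is fixed in section 2.6. We use the convention $\hat f(\xi)=\int e^{-ix\cdot\xi}f(x)dx$ and write $\delta_hu(y)=u(y+h)-u(y)$.

**2.1. Reformulation in the physical domain.** Let $K$ be the radial kernel defined by
$$\hat K(\xi)=1-\Psi(|\xi|),\qquad\Psi(t)=\frac{t^{4m}}{(1+t^{2m})^2}.$$
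Since $|\delta_hu|^2=|\delta_hu|$, Plancherel's identity gives
$$E_1(\Omega)=(2\pi)^{-N}\int\Psi(|\xi|)|\hat u|^2d\xi=\frac12\iint K(h)|\delta_hu(y)|\,dy\,dh.\tag{2.1}$$
We have $\int K=1$ and $\int K|h|^2=0$, so $K$ changes sign. From $|r|=\frac2\pi\int_0^\infty(1-\cos rt)t^{-2}dt$ we obtain, for each unit vector $\nu$,
$$\int K(h)(h\cdot\nu)_+\,dh=\frac1\pi\int_0^\infty\frac{\Psi(t)}{t^2}\,dt=\kappa_m.\tag{2.2}$$

Set $a=\frac13\sin\frac\pi{2m}$, and let $B$ be the Bessel kernel with $\hat B(\xi)=(a^2+|\xi|^2)^{-m}$. It is positive, integrable, and radially decreasing. By Appendix A,
$$|K(h)|\le Ce^{-a|h|}B(h),\qquad e^{-|h|}\le CB(h),\qquad B(h)\le Ce^{-a|h|/2}\ \text{ if }|h|\ge1.\tag{2.3}$$
We always assume $\eta\le a/4$, and we shall often use
$$|\nabla\rho|\le\eta\rho,\qquad\rho(y+h)\le e^{\eta|h|}\rho(y).$$

We prove a pointwise version of Theorem 1.1, which will also serve in sections 4 and 5.

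PROPOSITION 2.1. *There are $\eta>0$ and $q\in L^1(\mathbb R^N\times\mathbb R^N)$ with the following properties. The function $q$ is invariant under $(y,h)\mapsto(Ry,Rh)$ for $R\in O(N)$, and $\int q(y,h)dy=K(h)$. For any measurable $u:\mathbb R^N\to\{0,1\}$, set $v=\rho*u$ and*
$$e(x)=\frac1{2\kappa_m}\iint q(y,h)\,|\delta_hu(x+y)|\,dy\,dh.$$
*Then, at every point $x$,*
$$|\nabla v(x)|\le e(x),\tag{2.4}$$
$$v(x)(1-v(x))+\int\rho(y)\int_{|h|<1}|\delta_hu(x+y)|\,dh\,dy\le Ce(x).\tag{2.5}$$
*If $u\in BV_{\rm loc}$ and $(\rho*|Du|)(x)<\infty$, then also*
$$e(x)\le|\nabla v(x)|+C\,[(\rho*|Du|)(x)-|\nabla v(x)|].\tag{2.6}$$

For $u=\chi_\Omega$, (2.1) and Fubini's theorem give $\int e=\mathrm{Per}_1(\Omega)$. Theorem 1.1 thus follows by integrating (2.4) and (2.6).

The proof of the proposition rests on the quantity
$$W_{u,\nu}(y,h)=u(y)\,(1-u(y+h))\,\mathbf 1_{\{h\cdot\nu>0\}},$$
which records the pairs of points at which $u$ fails to be nondecreasing in the direction $\nu$. It is subadditive:
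$$W_{u,\nu}(y,h+h')\le W_{u,\nu}(y,h)+W_{u,\nu}(y+h,h')\qquad\text{if }h\cdot\nu>0,\ h'\cdot\nu>0.\tag{2.7}$$
We show that $K$ assigns a nonnegative total weight to these pairs, first on a line, then in a slab, and finally with the weight $\rho$.

**2.2. An inequality on the line.** We use Rogosinski's theorem [20], [12, Chapter 6]. Let $f_1=\sum a_jz^j$ and $f_2=\sum b_jz^j$ be holomorphic in the unit disc, with $f_1=f_2\circ\phi$ for a holomorphic self-map $\phi$ of the disc fixing $0$. Then $\sum_{j=1}^p|a_j|^2\le\sum_{j=1}^p|b_j|^2$ for every $p$.

LEMMA 2.2. *Let $u:\mathbb R\to\{0,1\}$ be measurable, equal to $0$ on $(-\infty,0)$ and to $1$ on $(L,\infty)$. Set $w(r)=\int u(y)(1-u(y+r))dy$ for $r>0$. If $k\in L^1(\mathbb R)$ is real and even, and $\hat k$ is nonincreasing on $[0,\infty)$, then $\int_0^\infty kw\ge0$.*

*Proof.* The Fourier transform of the distribution $u'$ is
$$\mu(t)=e^{-itL}+it\int_0^Le^{-ity}u(y)\,dy.$$
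The function $|\mu|^2$ is smooth and even, and equals $1$ at $0$. Hence $f(t)=(1-|\mu(t)|^2)/t^2$ is smooth, and it is integrable by Plancherel's identity. Moreover,
$$r+2w(r)=\int|\delta_ru|^2dy=\frac1\pi\int_{\mathbb R}\frac{1-\cos rt}{t^2}|\mu(t)|^2dt,$$
so that $w(r)=\frac1{2\pi}\int_{\mathbb R}(\cos rt-1)f(t)dt$. Since $w(r)=0$ for $r>L$, the Riemann–Lebesgue lemma yields $\int_{\mathbb R}f=0$. Consequently
$$\int_0^\infty kw=\frac1{2\pi}\int_0^\infty\hat kf.$$
As $\hat k$ is nonincreasing and tends to zero, it suffices to show that $\int_0^Rf\ge0$ for all $R>0$.

For $T>L$, define $U$ by $U=u$ on $[0,T)$ and $U(y+T)=1-U(y)$. This function is $2T$-periodic with mean $1/2$, and $U'=\sum_{j\in\mathbb Z}(-1)^ju'(\cdot-jT)$. Its Fourier coefficients are therefore $c_j=\mu(\pi j/T)/(i\pi j)$ for odd $j$, and $c_j=0$ for even $j\ne0$.

The real part of $f_1(z)=\frac12+2\sum_{j\ge1}c_jz^j$ is the Poisson integral of $U$. Thus $f_1$ takes its values in the strip $0<\operatorname{Re}<1$. The function
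$$f_2(z)=\frac12+\frac1{i\pi}\log\frac{1+z}{1-z}=\frac12+\sum_{j\ge1,\ j\text{ odd}}\frac{2z^j}{i\pi j}$$
maps the disc conformally onto this strip, and $f_2(0)=f_1(0)$. Rogosinski's theorem with $\phi=f_2^{-1}\circ f_1$ gives
$$\frac{2\pi}T\sum_{1\le j\le RT/\pi,\ j\text{ odd}}f(\pi j/T)\ge0.$$
These Riemann sums converge to $\int_0^Rf$ as $T\to\infty$. $\square$

**2.3. Periodic perturbations of a half-space.** Let $e_N$ be the last coordinate vector.

LEMMA 2.3. *There is $\theta=\theta(N,m)>0$ such that the following holds for every $L>0$. Let $u:\mathbb R^N\to\{0,1\}$ be measurable and $2L$-periodic in $y_1,\dots,y_{N-1}$, with $u=0$ for $y_N<0$ and $u=1$ for $y_N>L$. Set $P=(-L,L)^{N-1}\times\mathbb R$ and $w(h)=\int_PW_{u,e_N}(y,h)dy$. Then*
$$\int Kw\ge\theta\int Bw.$$

*Proof.* We first show that $\int Mw\ge0$ for every real radial $M\in L^1$ whose Fourier transform is radially nonincreasing. Apply Lemma 2.2 on each vertical line, with $k(r)=\int M(h',r)dh'$. Since $\hat k(t)=\hat M(te_N)$, this gives
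$$\int M(h)\,w(h_Ne_N)\,dh\ge0.$$
Next let $\varphi=u-\mathbf 1_{\{y_N>0\}}\in L^2(P)$. The function $u(y+h_Ne_N)-u(y+h)$ has zero mean on each horizontal section of $P$. Hence, for $h_N>0$,
$$w(h)-w(h_Ne_N)=\int_P\varphi(y)\,[\varphi(y+h_Ne_N)-\varphi(y+h)]\,dy.$$
The right-hand side is even in $h$. Its integral against $M$ over $\{h_N>0\}$ is thus half the quadratic form in $\varphi$ with symbol $\hat M(\xi_Ne_N)-\hat M(\xi)$. This symbol is nonnegative, so $\int Mw\ge0$.

We now choose $M(h)=K(h)-3\theta B(h)+\theta\,2^{-N}B(h/2)$. With $b(t)=(a^2+t^2)^{-m}$, the radial derivative of $\hat M$ is
$$-\frac{4m\,t^{4m-1}}{(1+t^{2m})^3}+\theta\,[2b'(2t)-3b'(t)].$$
Near $0$ the bracket equals $b''(0)t+O(t^3)$, which is negative for small $t>0$. At infinity it is $O(t^{-2m-1})$. The derivative is therefore nonpositive on $(0,\infty)$ if $\theta$ is small. Finally, (2.7) gives $w(2h)\le2w(h)$, whence
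$$\int Kw\ge\theta\int B(h)\,[3w(h)-w(2h)]\,dh\ge\theta\int Bw.\qquad\square$$

**2.4. Localization.** We now remove all assumptions on $u$.

LEMMA 2.4. *If $\eta$ is small enough, depending only on $N$ and $m$, then for every measurable $u:\mathbb R^N\to\{0,1\}$ and every unit vector $\nu$,*
$$\iint\rho(y)K(h)W_{u,\nu}(y,h)\,dy\,dh\ge c\iint\rho(y)B(h)W_{u,\nu}(y,h)\,dy\,dh.$$

*Proof.* We may assume $\nu=e_N$. Write $W=W_{u,\nu}$ and
$$k(y)=\int K(h)W(y,h)dh,\qquad\beta(y)=\int B(h)W(y,h)dh,\qquad\beta_1(y)=\int_{|h|<1}B(h)W(y,h)dh.$$

*Step 1: long pairs are controlled by short ones.* Let $w_\rho(h)=\int\rho(y)W(y,h)dy$. By (2.7), $w_\rho(h)\le p\,e^{\eta|h|}w_\rho(h/p)$ for every integer $p\ge1$. For $p\ge2$, (2.3) then gives
$$\int_{p-1\le|h|<p}Bw_\rho\le Cp^{N+1}e^{-ap/4}\int_{|h|<1}w_\rho.$$
Summing over $p$, and using $B\ge c$ in the unit ball, we find
$$\int\rho\beta\le C\int\rho\beta_1.\tag{2.8}$$

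*Step 2: an inequality in a cube.* Let $Q=(0,L)^N$ with $L\ge1$, and let $d(y)=\operatorname{dist}(y,\partial Q)$. Extend $u|_Q$ to the slab $\{0<y_N<L\}$ by successive reflections in the lateral faces. Extend it further by $0$ below the slab and by $1$ above it. Call the result $\tilde u$, and put $\tilde W=W_{\tilde u,e_N}$.

Observe that $\tilde W(y,h)=0$ unless both $y$ and $y+h$ lie in the closed slab. By Lemma 2.3 and the symmetries of $\tilde u$,
$$\int_Q\int(K-\theta B)(h)\,\tilde W(y,h)\,dh\,dy\ge0.$$
Therefore
$$\iint_{y\in Q,\ y+h\in Q}(K-\theta B)\,W\ge-\iint_{y\in Q,\ y+h\notin Q}|K|\,\tilde W.\tag{2.9}$$

A point $z\in Q$ has one reflected image $z_j$ in each cube $Q+L(j,0)$, $j\in\mathbb Z^{N-1}\setminus\{0\}$. This image has the same height as $z$, and $\tilde u(z_j)=u(z)$. Hence $\tilde W(y,z_j-y)=W(y,z-y)$ for $y\in Q$. In addition,
$$|z_j-y|\ge\max\{|z-y|,\ d(y),\ |j|_\infty-1\}.$$
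By (2.3) and the monotonicity of $B$,
$$\sum_{j\ne0}|K(z_j-y)|\le Ce^{-ad(y)/2}B(z-y).$$
The right-hand side of (2.9) is thus at least $-C\int_Qe^{-ad/2}\beta$.

The pairs with $y\in Q$ and $y+h\notin Q$ satisfy $|h|\ge d(y)$. Their contribution to $k(y)$ is at most $Ce^{-ad(y)}\beta(y)$ in absolute value, and they contribute to $\beta_1(y)$ only if $d(y)<1$. We conclude that
$$\int_Q(k-\theta\beta_1)\ge-C\int_Qe^{-ad/2}\beta,\tag{2.10}$$
with $C$ independent of $L$.

*Step 3: averaging.* Write (2.10) for the cube $x+Q$, multiply by $L^{-N}\rho(x)$, and integrate in $x$. For $y\in x+Q$ we have $|\rho(x)-\rho(y)|\le s\rho(y)$, where $s=e^{\eta L\sqrt N}-1$. We also have $|k|+\beta_1\le C\beta$ and $L^{-N}\int_Qe^{-ad/2}\le C/L$. It follows that
$$\int\rho k\ge\theta\int\rho\beta_1-C\Big(s+\frac{1+s}L\Big)\int\rho\beta.$$
In view of (2.8), it remains to choose $L$ large and then $\eta$ small. $\square$

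**2.5. Construction of the weights.** We modify the product $\rho(y)K(h)$ slightly, so that the associated null Lagrangian is exactly a derivative of $\rho*u$.

LEMMA 2.5. *Let $F=K$ or $F=B$, and set $\kappa_F=\int F(h)(h_N)_+dh$. For $\eta$ small there is an $O(N)$-invariant function $q_F$ such that*
$$\int q_F(y,h)\,dy=F(h),\qquad|q_F(y,h)-\rho(y)F(h)|\le C\eta\,\rho(y)B(h),\tag{2.11}$$
*and, for every bounded measurable $u$ and every unit vector $\nu$,*
$$\frac12\iint q_F(y,h)\operatorname{sgn}(h\cdot\nu)\,\delta_hu(y)\,dy\,dh=\kappa_F\,\nu\cdot\nabla(\rho*u)(0).\tag{2.12}$$

*Proof.* For $r>0$ set
$$k_0(r)=r^{N-1}F(re_N),\qquad k_1(r)=\int_r^\infty k_0,\qquad k_2(r)=\int_r^\infty k_1,\qquad p(r)=\frac{r^{N-1}e^{-r}}{(N-1)!},$$
and extend these functions by zero to $r<0$. With $M_0=\int_0^\infty rk_0(r)dr$, we have $k_2'=M_0\delta-k_1$ in the sense of distributions, where $\delta$ is the Dirac mass at $0$.

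Let $\ell$ be the real function on $[0,\infty)$ with Laplace transform
$$\frac s{(1+s)^N-1}=\prod_{j=1}^{N-1}\frac1{s+1-e^{2\pi ij/N}}.$$
All the poles have negative real part, so $\ell$ decays exponentially. Define the measure $\zeta=k_2'+\ell*k_2$ on $[0,\infty)$. For small $\eta$ it satisfies $\int e^{\eta t}d|\zeta|(t)\le C$. The Laplace transform of $p$ is $(1+s)^{-N}$, and taking transforms shows that
$$\zeta-p*\zeta=k_2'=M_0\delta-k_1.\tag{2.13}$$

For a unit vector $\omega$ and $r>0$, put
$$\tau_\omega(y)=\int\partial_\omega\rho(y-t\omega)\,d\zeta(t),\qquad q_F(y,r\omega)=\rho(y)F(r\omega)+\tau_\omega(y)\frac{e^{-r}}{(N-1)!}.$$
Then $\int\tau_\omega=0$ and $|\tau_\omega|\le C\eta\rho$. Together with (2.3), this proves (2.11).

Since $\rho(y)-\rho(y-r\omega)=\int_0^r\partial_\omega\rho(y-t\omega)dt$, identity (2.13) yields, for a.e. $y$,
$$\int_0^\infty[q_F(y,r\omega)-q_F(y-r\omega,r\omega)]\,r^{N-1}dr=\int\partial_\omega\rho(y-t\omega)\,d(k_1+\zeta-p*\zeta)(t)=M_0\,\partial_\omega\rho(y).$$
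Multiplying by $-u(y)$ and integrating, we obtain
$$\int_0^\infty\!\!\int q_F(y,r\omega)\,\delta_{r\omega}u(y)\,dy\;r^{N-1}dr=M_0\,\omega\cdot\nabla(\rho*u)(0).$$
Finally, $\frac12M_0\int_{\mathbb S^{N-1}}\operatorname{sgn}(\omega\cdot\nu)\,\omega\,d\omega=\kappa_F\nu$, which gives (2.12). $\square$

**2.6. Proof of Proposition 2.1.** We take $q=q_K$, and by translation we may assume $x=0$. Choose a unit vector $\nu$ with $\nu\cdot\nabla v(0)=|\nabla v(0)|$, and set
$$Z=W_{u,\nu}+W_{1-u,-\nu},\qquad X=\iint\rho(y)B(h)Z(y,h)\,dy\,dh\ge0.$$
For $h\cdot\nu\neq0$, $Z$ is the negative part of $\operatorname{sgn}(h\cdot\nu)\delta_hu$. Hence $|\delta_hu|=\operatorname{sgn}(h\cdot\nu)\delta_hu+2Z$, and (2.12) gives
$$\frac12\iint q_F|\delta_hu|=\kappa_F|\nabla v(0)|+\iint q_FZ.\tag{2.14}$$
Applying Lemma 2.4 to both terms of $Z$, and using (2.11), we get
$$(c-C\eta)X\le\iint q_KZ\le CX.$$
We now fix $\eta$ so small that $C\eta\le c/2$ and $q_B(y,h)\ge\frac12\rho(y)B(h)$. Since $\kappa_K=\kappa_m$ by (2.2), we arrive at
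$$|\nabla v(0)|+cX\le e(0)\le|\nabla v(0)|+CX.\tag{2.15}$$
This proves (2.4).

Next, (2.14) with $F=B$ gives
$$\iint\rho(y)B(h)|\delta_hu(y)|\,dy\,dh\le C(|\nabla v(0)|+X)\le Ce(0),$$
which bounds the second term in (2.5).

For the first term, recall that a log-concave probability density $\rho$ satisfies
$$\int\rho\,\Big|f-\int\rho f\Big|\le C_\rho\int\rho\,|\nabla f|$$
for all bounded Lipschitz $f$ [8]. Let $f$ be the convolution of $u$ with a fixed smooth probability density supported in the unit ball. Then $|u-f|+|\nabla f|\le C\int_{|h|<1}|\delta_hu|\,dh$, and so
$$2v(0)(1-v(0))=\int\rho\,|u-v(0)|\le2\int\rho\,|u-f|+C_\rho\int\rho\,|\nabla f|\le Ce(0).$$

To prove (2.6), write $Du=\mathsf n|Du|$ with $|\mathsf n|=1$. Expressing $\delta_hu$ as the integral of $h\cdot Du$ along segments, we find
$$\int\rho(y)Z(y,h)\,dy\le e^{\eta|h|}\int\rho\,\big(\operatorname{sgn}(h\cdot\nu)\,h\cdot\mathsf n\big)_-\,d|Du|.$$
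Since $s_-=(|s|-s)/2$, rotational symmetry gives, for each unit vector $\mathsf n$,
$$\int B(h)e^{\eta|h|}\big(\operatorname{sgn}(h\cdot\nu)\,h\cdot\mathsf n\big)_-dh=\frac{1-\nu\cdot\mathsf n}2\int B(h)e^{\eta|h|}|h_N|\,dh.$$
Therefore
$$X\le C\int\rho\,(1-\nu\cdot\mathsf n)\,d|Du|=C\,[(\rho*|Du|)(0)-|\nabla v(0)|].$$
With (2.15), this establishes Proposition 2.1, and hence Theorem 1.1. $\square$

**3. Asymptotic expansion for regular sets.** This section contains the proof of Theorem 1.2. Here $Du=-n\sigma$.

**3.1. The Hölder estimate.** For $x\in\mathbb R^N$, let $\bar x$ be a nearest point of $\partial\Omega$. Then $|y-\bar x|\le2|y-x|$ for all $y\in\partial\Omega$. Since $|\nabla v_\varepsilon(x)|\ge-n(\bar x)\cdot\nabla v_\varepsilon(x)$,
$$\begin{aligned}(\rho_\varepsilon*\sigma)(x)-|\nabla v_\varepsilon(x)|&\le\frac12\int_{\partial\Omega}\rho_\varepsilon(x-y)|n(y)-n(\bar x)|^2d\sigma(y)\\&\le2[n]_\gamma^2\int_{\partial\Omega}\rho_\varepsilon(x-y)|x-y|^{2\gamma}d\sigma(y).\end{aligned}$$
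Integrating in $x$ and using (1.4) gives (1.5).

**3.2. The curvature term.** Assume $\gamma=1$. Let $\Phi(t)=\Psi(t)/t^2$, and let $G(|x|)$ be the kernel with Fourier transform $\Phi(|\xi|)$. By Appendix A,
$$|G(r)|\le Cr^{3/2-N}e^{-ar},\qquad|G'(r)|\le Cr^{1-N}e^{-ar}.\tag{3.1}$$
As in [3], we pass to a double boundary integral. From $E_\varepsilon(\Omega)=(2\pi)^{-N}\varepsilon^2\int\Phi(\varepsilon|\xi|)|\widehat{Du}|^2d\xi$ we obtain
$$E_\varepsilon(\Omega)=\varepsilon\int_{\partial\Omega}F_\varepsilon\,d\sigma,\qquad F_\varepsilon(x)=\varepsilon^{1-N}\int_{\partial\Omega}G\Big(\frac{|x-y|}\varepsilon\Big)n(x)\cdot n(y)\,d\sigma(y).\tag{3.2}$$
To justify this, insert a factor $e^{-s|\xi|^2}$ and let $s\to0$. The passage to the limit is allowed because the potential $G(|\cdot|/\varepsilon)*Du$ is bounded and continuous, by (3.1).

Put $d=N-1$. There is $r_0>0$, independent of $x\in\partial\Omega$, such that near $x$ the boundary is the graph
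$$y=x+t+\psi(t)n(x),\qquad t\in n(x)^\perp\simeq\mathbb R^d,\quad|t|<r_0.$$
Here $|\psi(t)|\le C_\Omega|t|^2$, and the rest of the boundary stays at a distance from $x$ that is bounded below. On the graph, $n(x)\cdot n(y)\,d\sigma(y)=dt$. Setting $t=\varepsilon s$, we obtain, up to an error that is exponentially small uniformly in $x$,
$$F_\varepsilon(x)-\int_{\mathbb R^d}G(|s|)\,ds=\int_{|s|<r_0/\varepsilon}\Big[G\Big(\sqrt{|s|^2+\varepsilon^{-2}\psi(\varepsilon s)^2}\Big)-G(|s|)\Big]ds.$$
The square root exceeds $|s|$ by at most $C_\Omega\varepsilon^2|s|^3$. By (3.1), the bracket is thus bounded by $C_\Omega\varepsilon^2|s|^{4-N}e^{-a|s|}$, which is integrable over $\mathbb R^d$.

By Rademacher's theorem, $\psi(t)=-\frac12S(x)t\cdot t+o(|t|^2)$ for $\sigma$-a.e. $x$. At such points, dominated convergence gives
$$\varepsilon^{-2}\Big[F_\varepsilon(x)-\int_{\mathbb R^d}G(|s|)\,ds\Big]\longrightarrow\frac18\int_{\mathbb R^d}\frac{G'(|s|)}{|s|}(Ss\cdot s)^2ds,\tag{3.3}$$
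and the left-hand side is bounded uniformly in $x$ and small $\varepsilon$.

The mean of $(S\omega\cdot\omega)^2$ over the unit sphere of $\mathbb R^d$ is $(H^2+2|S|^2)/(d(d+2))$. An integration by parts gives $\int G'(|s|)|s|^3ds=-(d+2)\int G(|s|)|s|^2ds$. The limit in (3.3) is therefore
$$-\frac{H^2+2|S|^2}{8d}\int_{\mathbb R^d}G(|s|)|s|^2ds.$$

The moments of $G$ are read from Fourier inversion in the normal variable:
$$\int_{\mathbb R^d}G(|s|)e^{-is\cdot\xi'}ds=\frac1\pi\int_0^\infty\Phi\big(\sqrt{|\xi'|^2+t^2}\big)\,dt.$$
At $\xi'=0$ this reads $\int G(|s|)ds=\kappa_m$. Taking the Laplacian at $\xi'=0$ gives
$$-\int_{\mathbb R^d}G(|s|)|s|^2ds=\frac d\pi\int_0^\infty\frac{\Phi'(t)}t\,dt=\frac d\pi\int_0^\infty\frac{\Phi(t)}{t^2}\,dt=8d\lambda_m.$$
The limit in (3.3) is thus $\lambda_m(H^2+2|S|^2)$. Integration over $\partial\Omega$ in (3.2) proves (1.6). $\square$

**4. Neumann conditions in a box.** Let $D=\prod_{i=1}^N(0,L_i)$, and let $\Omega\subset D$ be any measurable set. It may meet $\partial D$, a situation that is computed in [3] but not covered by its convergence theorems.

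Define $u_\varepsilon$ by (1.1), with $\Delta$ the Neumann Laplacian of $D$. For $m=1$ this is the boundary value problem of [3]. Set
$$\mathrm{Per}_\varepsilon^D(\Omega)=\frac1{\kappa_m\varepsilon}\|u-u_\varepsilon\|_{L^2(D)}^2,\qquad\mathrm{Per}^D(\Omega)=|Du|(D).$$
We extend $u$ to $\mathbb R^N$ by reflections. It then has the period cell $T=\prod_i(-L_i,L_i)$. Let $v_\varepsilon=\rho_\varepsilon*u$ and $V_\varepsilon^D(\Omega)=\int_D|\nabla v_\varepsilon|$.

THEOREM 4.1. *The inequalities (1.3) and (1.4) hold for $\mathrm{Per}^D_\varepsilon$, $\mathrm{Per}^D$, and $V^D_\varepsilon$, with the same constants. Moreover, with $C=C(N,m)$,*
$$\|\delta_hu\|_{L^1(T)}\le C(\varepsilon+|h|)\,\mathrm{Per}^D_\varepsilon(\Omega),\qquad\|u-v_\varepsilon\|_{L^1(D)}\le C\varepsilon\,\mathrm{Per}^D_\varepsilon(\Omega).\tag{4.1}$$

*Proof.* Let $e$ be the density given by Proposition 2.1 for the function $u(\varepsilon\,\cdot)$, and set $e_\varepsilon(x)=\varepsilon^{-1}e(x/\varepsilon)$. Then
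$$|\nabla v_\varepsilon|\le e_\varepsilon\le|\nabla v_\varepsilon|+C(\rho_\varepsilon*|Du|-|\nabla v_\varepsilon|),\qquad v_\varepsilon(1-v_\varepsilon)\le C\varepsilon e_\varepsilon,\tag{4.2}$$
where the upper bound on $e_\varepsilon$ is asserted when $\mathrm{Per}^D(\Omega)<\infty$. All these functions have the symmetries of $u$.

Let $\Theta(h)=\|\delta_hu\|_{L^1(T)}$. Expanding $u$ in a cosine series, we find
$$\int_De_\varepsilon=\frac{2^{-N}}{2\kappa_m\varepsilon}\int K(h)\Theta(\varepsilon h)\,dh=\mathrm{Per}^D_\varepsilon(\Omega).$$
Reflection creates no jump across the faces of $D$, so $\int_D\rho_\varepsilon*|Du|=\mathrm{Per}^D(\Omega)$. Integration of (4.2) over $D$ proves the first assertion.

Integrating (2.5) gives $\int_{|h|<1}\Theta(\varepsilon h)dh\le C\varepsilon\,\mathrm{Per}^D_\varepsilon(\Omega)$. For $|h|\le\varepsilon/2$, average the inequality $\Theta(h)\le\Theta(z)+\Theta(h-z)$ over $|z|<\varepsilon/2$. This yields $\Theta(h)\le C\varepsilon\,\mathrm{Per}^D_\varepsilon(\Omega)$. The first bound in (4.1) follows by subadditivity, and the second by integrating the first against $\rho_\varepsilon$. $\square$

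Compactness and $\Gamma$-convergence are immediate consequences. If $\mathrm{Per}^D_\varepsilon(\Omega_\varepsilon)$ stays bounded as $\varepsilon\to0$, then $v_\varepsilon$ is bounded in $BV(D)$ and $\chi_{\Omega_\varepsilon}-v_\varepsilon\to0$ in $L^1(D)$. Along a subsequence, $\chi_{\Omega_\varepsilon}$ thus converges to some $\chi_\Omega$, and $\mathrm{Per}^D(\Omega)\le\liminf\mathrm{Per}^D_\varepsilon(\Omega_\varepsilon)$. Constant sequences are recovery sequences, by (1.4).

**5. Error estimate for optimization problems.** With $D$ as in section 4 and $\alpha>0$, consider
$$J(\Omega)=I(\Omega)+\alpha\,\mathrm{Per}^D(\Omega),\qquad J_\varepsilon(\Omega)=I(\Omega)+\alpha\,\mathrm{Per}^D_\varepsilon(\Omega)$$
over all measurable $\Omega\subset D$. We assume that the real-valued cost $I$ is semiconcave in the following sense. There is $\Lambda$ such that each $\Omega$ admits a function $g_\Omega$ with $\sup|g_\Omega|+\operatorname{Lip}(g_\Omega)\le\Lambda$ and
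$$I(\Omega')\le I(\Omega)+\int_Dg_\Omega\,(\chi_{\Omega'}-\chi_\Omega)\,dx+\Lambda|\Omega'\triangle\Omega|^2\qquad\text{for all }\Omega'\subset D.\tag{5.1}$$
Then $I$ is $L^1$-continuous and its oscillation is at most $\Lambda(|D|+|D|^2)$. In particular, $J$ has a minimizer.

The model cost of [3] is
$$I(\Omega)=\frac\beta2\|A\chi_\Omega-f\|^2_{L^2(D)}+\int_\Omega w\,dx,$$
where $A$ is the inverse of the Dirichlet operator $-\Delta$. It satisfies (5.1) with $g_\Omega=\beta A(A\chi_\Omega-f)+w$ when $N\le3$, $f$ is bounded, and $w$ is Lipschitz. Indeed, odd reflection and elliptic regularity show that $A$ maps $L^\infty$ into Lipschitz functions and $L^2$ into $L^\infty$. By duality it maps $L^1$ into $L^2$.

THEOREM 5.1. *Under assumption (5.1), there exist $\varepsilon_0>0$ and $C$, depending only on $N,m,D,\alpha,\Lambda$, such that for $0<\varepsilon\le\varepsilon_0$,*
$$|\inf J_\varepsilon-\min J|\le C\varepsilon^2.$$
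*If $J_\varepsilon(\Omega)\le\inf J_\varepsilon+\varepsilon^2$, then the level sets $\Omega_t=\{x\in D:v_\varepsilon(x)>t\}$ satisfy*
$$\int_0^1[J(\Omega_t)-\min J]\,dt\le C\varepsilon^2.$$

*Proof.* We treat two cases together:

- (a) $J_\varepsilon(\Omega)\le\inf J_\varepsilon+\varepsilon^2$, and $\mathsf e=e_\varepsilon$.
- (b) $\Omega$ minimizes $J$, and $\mathsf e=\rho_\varepsilon*|Du|$.

Write $v=v_\varepsilon$ and
$$P=\int_D\mathsf e,\qquad\Sigma=\int_D(\mathsf e-|\nabla v|),\qquad j(t)=J(\Omega_t)-\min J\ge0.$$
Comparison with the empty set shows that $P\le C$. By (4.2), in both cases
$$\mathsf e\ge|\nabla v|,\qquad v(1-v)\le C\varepsilon\mathsf e,\qquad\mathrm{Per}^D_\varepsilon(\Omega)\le C.$$
The coarea formula, the identity $\int_0^1\chi_{\Omega_t}dt=v$, and (5.1) give
$$\int_0^1j+\alpha\Sigma\le I(\Omega)+\alpha P-\min J+\int_Dg_\Omega(v-u)+\Lambda\int_0^1|\Omega_t\triangle\Omega|^2dt.\tag{5.2}$$
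In particular $\int_0^1j$ is finite. We estimate the last two terms of (5.2).

*The linear term.* Extend $g_\Omega$ by reflections. Since $\rho_\varepsilon$ is even, (4.1) yields
$$\Big|\int_Dg_\Omega(v-u)\Big|=2^{-N-1}\Big|\int\rho_\varepsilon(h)\int_T\delta_hg_\Omega\,\delta_hu\,dx\,dh\Big|\le C\int\rho_\varepsilon(h)\,|h|\,(\varepsilon+|h|)\,dh\le C\varepsilon^2.$$

*The quadratic term.* By (4.1), $|\Omega_{1/2}\triangle\Omega|\le2\|u-v\|_{L^1(D)}\le C\varepsilon$. Let $0<t<1/2$. On $\{t<v\le1/2\}$ we have $1\le C\varepsilon\mathsf e/v$, so the coarea formula gives
$$|\Omega_t\setminus\Omega_{1/2}|\le C\varepsilon\Big[\int_t^{1/2}\frac{\mathrm{Per}^D(\Omega_s)}s\,ds+\int_{\Omega_t}\frac{\mathsf e-|\nabla v|}v\,dx\Big].$$
Since $\alpha\,\mathrm{Per}^D(\Omega_s)\le j(s)+C$, we deduce
$$|\Omega_t\triangle\Omega|\le C\varepsilon\log\frac1t+C\varepsilon R(t),\qquad R(t)=\int_t^{1/2}\frac{j(s)}s\,ds+\int_{\Omega_t}\frac{\mathsf e-|\nabla v|}v\,dx.$$
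By Fubini's theorem, $\int_0^{1/2}R\le\int_0^1j+\Sigma$.

If $0\le x\le|D|$ and $x\le x_1+x_2$ with $x_1,x_2\ge0$, then $x^2\le x_1^2+2|D|x_2$. We apply this to $x=|\Omega_t\triangle\Omega|$, and argue in the same way with $1-v$ for $t>1/2$. The result is
$$\int_0^1|\Omega_t\triangle\Omega|^2dt\le C\varepsilon^2+C\varepsilon\Big(\int_0^1j+\Sigma\Big).$$

*Conclusion.* For small $\varepsilon$ the last term is absorbed by the left-hand side of (5.2), and we obtain
$$\frac12\int_0^1j+\frac\alpha2\Sigma\le I(\Omega)+\alpha P-\min J+C\varepsilon^2.\tag{5.3}$$
In case (b), $I(\Omega)+\alpha P=\min J$, so that $\mathrm{Per}^D(\Omega)-V^D_\varepsilon(\Omega)=\Sigma\le C\varepsilon^2$. Theorem 4.1 then gives
$$\inf J_\varepsilon\le J_\varepsilon(\Omega)\le\min J+C\varepsilon^2.$$
In case (a), $I(\Omega)+\alpha P=J_\varepsilon(\Omega)$. Hence (5.3) gives $\min J\le\inf J_\varepsilon+C\varepsilon^2$. Combined with the previous bound, (5.3) also gives $\int_0^1j\le C\varepsilon^2$. $\square$

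**6. Conclusion.** The estimate (1.2) for a fixed smooth domain has been replaced by a two-sided inequality valid for all sets of finite measure, in all dimensions $N\ge2$ and for all orders $m$. For bounded $\mathcal C^{1,1}$ domains, the error is exactly of order $\varepsilon^2$. In a box and under (5.1), the same order bounds the error on optimal values. Smoothing a minimizer of $J_\varepsilon$ and thresholding it at a suitable level then gives an $O(\varepsilon^2)$-optimal shape for $J$.

We have not proved that the exponent in Theorem 5.1 is optimal. Nor have we treated curved containers $D$ or computed an admissible value of $\eta$.

**Appendix A. Kernel estimates.** We prove (2.3) and (3.1). Let $p_s(x)=(4\pi s)^{-N/2}e^{-|x|^2/4s}$ be the heat kernel, so that
$$B=\frac1{(m-1)!}\int_0^\infty s^{m-1}e^{-a^2s}p_s\,ds.$$
At infinity, $B(h)$ is comparable to $|h|^{m-(N+1)/2}e^{-a|h|}$ [5]. Since $a<1$, this gives the last two bounds in (2.3).

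We have the factorization
$$1+|\xi|^{2m}=\prod_{j=1}^m(|\xi|^2+z_j^2),\qquad z_j=e^{i\pi(2j-1-m)/2m},\qquad\operatorname{Re}z_j\ge3a.$$
For $z=z_j$ and $l\ge1$,
$$(|\xi|^2+z^2)^{-l}=\frac{z^{-l}}{(l-1)!}\int_0^\infty s^{l-1}e^{-s(|\xi|^2+z^2)/z}\,ds.$$
This multiplier therefore has the kernel
$$\Gamma_{z,l}(x)=\frac{z^{N/2-l}}{(l-1)!}\int_0^\infty s^{l-1}(4\pi s)^{-N/2}e^{-z(s+|x|^2/4s)}\,ds.\tag{A.1}$$
Taking absolute values and rescaling $s$, we get $|\Gamma_{z,1}|\le Cg$, where $g=\int_0^\infty e^{-9a^2s}p_s\,ds$.

Now $K=2\Gamma-\Gamma*\Gamma$, with $\Gamma=\Gamma_{z_1,1}*\dots*\Gamma_{z_m,1}$. By the semigroup property,
$$|K|\le C(g^{*m}+g^{*2m})\le C\int_0^\infty s^{m-1}e^{-4a^2s}p_s\,ds.$$
The inequality $a|h|\le|h|^2/8s+2a^2s$ gives $e^{a|h|}p_s(h)\le2^{N/2}e^{2a^2s}p_{2s}(h)$. Hence $e^{a|h|}|K(h)|\le CB(h)$, which completes the proof of (2.3).

Finally, partial fractions in the variable $|\xi|^2$ show that $G$ is a linear combination of the kernels $\Gamma_{z_j,l}$ with $l\in\{1,2\}$. Differentiating (A.1) and using $s+r^2/4s\ge r$, we find
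$$|G'(r)|\le Ce^{-ar}\int_0^\infty r\,s^{-1-N/2}(1+s)\,e^{-2a(s+r^2/4s)}\,ds\le Cr^{1-N}e^{-ar}.$$
Integration from $r$ to infinity gives the bound on $G$ in (3.1).
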